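# Renewable but Not Mergeable: Near-Sharp Limits of Divide-and-Conquer with Bounded Summaries in Two M-Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that an online updating estimator need not have a divide-and-conquer counterpart of comparable size and accuracy. Suppose that $N$ i.i.d. observations are split into $k$ equal batches, each batch is reduced to $B$ bits, and the summaries are merged in pairs, keeping $B$ bits, by an arbitrary rule that is not told its position in the merge tree. We study two scalar problems with a non-convex loss and a strongly convex risk: location under a power loss, and the zero of a monotone regression function. Online updating with $O(\log N)$ bits attains the rates $N^{-1/2}$ and $N^{-1/3}$, respectively, for every $k$. For merge rules with $B\ge(\log N)^4$ on the complete binary tree, some polynomial minimax rate is attainable if and only if the summary size or the batch size is at least a positive power of $N$. When both sizes are polylogarithmic, the minimax error is $\exp\{-(\log N)^{1/2+o(1)}\}$. The lower bounds follow from a general theorem on what repeated merging can learn from weak signals.

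*Key words:* Streaming data set; Online updating; Divide-and-conquer; Mergeable summary; Minimax lower bound.

## 1. Introduction

Online updating and divide-and-conquer both replace raw data by short summaries. In the former, each batch is read by someone who knows the current estimate. In the latter, batches are summarized separately and the summaries are combined afterwards. Lin, Li and Lu (2020) proposed renewable weighted sums (RWS) as unified rules for online updating. One of their aims was to remove the usual constraint $k=O(N^c)$, $c<1$, on the number $k$ of batches. They left the extension to divide-and-conquer in general models as a difficult open problem. Two questions arise.

1) Can an online updating estimator always be replaced by a divide-and-conquer estimator of comparable size and accuracy?

2) Is the constraint $k=O(N^c)$ a defect of particular combination methods, or can it be necessary for all of them?

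We answer both questions for *merge rules*, in which all intermediate summaries have at most $B$ bits and a merge does not know where it stands in the computation. This is the usual requirement on a mergeable summary (Feldman et al., 2010; Agarwal et al., 2013). Let $n=N/k$ be the batch size. For the two scalar models of Section 2, the results are as follows.

- *Online updating.* A linearized RWS with $O(\log N)$ bits attains the rate $N^{-1/2}$ in the first model and $N^{-1/3}$ in the second. This part is classical stochastic approximation.
- *Merging.* Let $k$ be a power of two, $N$ large and $(\log N)^4\le B\le N$. The smallest error $\delta^*$ that a merge rule can guarantee with probability $1/2$, over the model and over all merge trees, satisfies
$$c\Big\{\log n+\sqrt{\log N\log B}\Big\}\le\log\frac1{\delta^*}\le C\Big\{\log n+\sqrt{\log N\,\log B\,\log\tfrac{2\log N}{\log B}}\Big\}.\tag{1.1}$$

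These results have three main features.

a) *A separation for all merge rules.* With summaries and batches of size $N^{o(1)}$, a root-$N$ problem loses every polynomial rate. No linearity, continuity or computational restriction is placed on the rule.

b) *Necessity of the batch constraint.* In these models, with summaries of size $N^{o(1)}$, a polynomial rate requires $k=O(N^c)$ for some $c<1$.

c) *A nearly exact rate.* The two sides of (1.1) differ by a factor $O(\sqrt{\log\log N})$.

We now review related work. Constraints on $k$ appear in the theory of aggregated and averaged estimators (Lin and Xi, 2011; Zhang, Duchi and Wainwright, 2013), and were relaxed for online updating by Luo and Song (2020). Volgushev, Chao and Cheng (2019) proved that such a constraint is necessary for averaging in quantile regression. Banerjee, Durot and Sen (2019) proved that averaging isotonic estimators worsens the maximal risk for the inverse of a monotone regression function. Both negative results concern averaging only.

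Lower bounds for arbitrary messages usually let a center read all messages together (e.g., Braverman et al., 2016). For smooth convex losses with strongly convex risk in dimension $p$, Salehkaleybar, Sharifnassab and Golestani (2021) obtained the rate $\max\{n^{-1/2}(kB)^{-1/p},N^{-1/2}\}$ up to logarithms. It is polynomial in every fixed dimension.

The closest work is on streaming algorithms. Feldman et al. (2010) proved that merging can simulate deterministic streaming for symmetric functions defined on all inputs, and that this fails for promise problems. Price and Xun (2024) gave a separation for high-dimensional principal component analysis. Both separations bound the messages sent by the sites to a referee. Such an argument cannot give (1.1): when $n=1$, each site can send its rounded observation, and a referee then attains a polynomial rate. The loss here builds up over the levels of the tree. Kanoria and Montanari (2011) studied a loss of this kind for testing two fixed hypotheses. We know of no earlier result excluding all polynomial rates for merge rules in a scalar i.i.d. problem.

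Section 2 gives the two models, and Section 3 defines the rules and estimators. Section 4 states the theoretical results, and Section 5 concludes. Proofs are in the Supplementary Materials. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants depending only on the model.

## 2. Motivating examples

Let $Z_1,\dots,Z_N$ be i.i.d. with law $P$, and let $L(\theta;z)$ be a loss on $\Theta=[-\omega,\omega]$, $\omega\le1$. Put $R(\theta)=E\{L(\theta;Z)-L(0;Z)\}$. In both examples, $R$ is twice continuously differentiable and
$$0<\lambda_1\le R''\le\lambda_2\ \text{ on }\Theta,\qquad R'(\theta_0)=0\ \text{ for some }\theta_0\in\Theta.\tag{2.1}$$
The target is $\theta_0$. Each model contains a reference law $\bar P$ whose risk satisfies
$$\bar R'(0)=0,\qquad 2\lambda_1\le\bar R''\le\lambda_2-\lambda_1\ \text{ on }\Theta.\tag{2.2}$$

**Model I (robust location).** Fix $1/2<\gamma<1$ and let $L(\theta;z)=|z-\theta|^\gamma$. Let $\bar P$ be the standard Cauchy law, with density $\bar f$. Since
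$$\bar R''(0)=-\gamma\int\operatorname{sgn}(z)|z|^{\gamma-1}\bar f'(z)\,dz>0,$$
we can fix $\omega,\lambda_1,\lambda_2$ satisfying (2.2). The model consists of all laws that have a density bounded by one and satisfy (2.1).

**Model II (zero of a regression function).** Let $Z=(X,Y)$, with $X$ uniform on $[-1,1]$ and $Y\in\{-1,1\}$. The function $\mu(x)=E(Y\mid X=x)$ is continuously differentiable, satisfies $1/4\le\mu'\le1$, and vanishes at some $\theta_0\in\Theta=[-1/2,1/2]$. Take the classification loss $L(\theta;Z)=1\{Y\ne\operatorname{sgn}(X-\theta)\}$, so that $R'=\mu/2$. Then (2.1) and (2.2) hold with $\lambda_1=1/8$, $\lambda_2=1/2$ and $\bar\mu(x)=x/2$. This is also the problem of finding the best split point of a decision stump.

An online estimator evaluates each new observation near its current estimate, so it collects information where it is needed. A node low in a merge tree does not yet know that location. By the time a higher node knows it, most observations have been discarded. Our lower bound shows that no encoding avoids this difficulty.

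## 3. Merge rules and online updating estimations

### 3.1. Merge rules

Let $\mathcal S=\{0,1\}^B$. A *$B$-bit merge rule* consists of three maps:

- a map from a batch of $n$ observations to $\mathcal S$;
- a merge map from $\mathcal S\times\mathcal S$ to $\mathcal S$;
- a map from $\mathcal S$ to the final answer.

The maps may use private randomness and a shared random seed of any length. They may depend on $N$, $n$ and the model. The merge map may also depend on the numbers of observations behind its two inputs. It receives no other information about its position, and all batches use the same first map. The rule is run along a binary tree with $k$ leaves, chosen independently of the data.

Real numbers are counted at the precision at which they are stored. Thus the definition covers averaged estimators, aggregated estimating equations, histograms, random linear sketches and retained subsamples.

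### 3.2. An online updating estimator

In Model I, put $U(\theta;z)=\gamma\operatorname{sgn}(\theta-z)|\theta-z|^{\gamma-1}$. In Model II, put $U(\theta;Z)=Y1\{|X-\theta|\le h\}/(2h)$, where $h=N^{-1/3}/2$. Start from $\widehat\theta_0=0$ and solve
$$\frac{\lambda_1(i+1)}2(\theta-\widehat\theta_{i-1})+U(\widehat\theta_{i-1};Z_i)=0.\tag{3.1}$$
Obtain $\widehat\theta_i$ by projecting the solution onto $\Theta$ and rounding it to a grid of mesh at most $N^{-3}$ in $\Theta$. This is an RWS equation with constant weights and with the score evaluated at the previous estimate. It is the procedure of Robbins and Monro (1951); see Härdle and Nixdorf (1987) for the kernel version.

### 3.3. A staged merge estimator

First consider a complete binary tree with one observation at each leaf. Round the observations to $O(\log N)$ bits, and round the loss differences $L(\theta;z)-L(0;z)$ to multiples of $1/N$. This can be done so that the risk changes by $O(1/N)$ uniformly. In Model I, the observations are first truncated at a large power of $N$.

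Fix an integer $g\ge2$, and put $h_i=\omega g^{-i}$ and $C_0=\{(\lambda_2+8)/\lambda_1\}^{1/2}$. Define levels $0=l_0<l_1<\dots<l_Q$ by taking $2^{l_i-l_{i-1}}$ to be the least power of two exceeding $h_i^{-4}(\log N)^2$. Every node keeps its leftmost observation, and every leaf has *center* zero. Stage $i$ has three steps.

1. A node at level $l_{i-1}$ tabulates the loss differences of its retained observation. It uses the points of $\Theta\cap h_i\mathbb Z$ within $(C_0+1)h_{i-1}$ of its center.
2. Subsequent merges add the tables at their common points.
3. A node at level $l_i$ takes the minimizer of its table as its new center, or zero if the table is empty.

Above level $l_Q$, the left center is passed on.

For general batches and trees we use the device of Bentley and Saxe (1980). A summary holds at most one block of each size $2^l$, and two blocks of equal size are merged as in binary addition. The final summary contains a complete block of at least $N/2$ observations. Its center is the estimate.

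## 4. Theoretical properties

We begin with a lower bound that does not refer to a loss. Consider a rooted tree of depth $H$ in which every internal vertex has $w$ children. We call it the *pointer tree*; it is unrelated to the merge tree. For $i\in[H]=\{1,\dots,H\}$, a table $T_i$ selects one child of every vertex at depth $i-1$. Following $T=(T_1,\dots,T_H)$ from the root leads to a *terminal vertex*.

Put $D=\lceil\log_2N\rceil$ and $b=16(B+D)$, where $N\ge2$. We need the following conditions.

**(C1)** On an arbitrary sample space, the observations have law
$$P_T(dz)=\Big\{1+\sum_{i=1}^Hu_i(z;T_i)\Big\}\bar P(dz),\qquad |u_i|\le\varepsilon,\quad\int u_i\,d\bar P=0.$$

**(C2)** $H\le D$, $\ w\ge b^{14}$, and $\ n\varepsilon\le b^{-13H}\,2^{-(10+\log H)D/H}$.

**Theorem 1.** *Suppose that (C1) and (C2) hold, $k$ is a power of two, and $T$ is uniformly distributed. Then every $B$-bit merge rule, run on the complete binary tree, identifies the terminal vertex with probability at most $1/10$.*

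Roughly, once $\log\{1/(n\varepsilon)\}$ is a large multiple of $H\log b$, each of the $H$ pointers costs at least of order $\log\{1/(n\varepsilon)\}/\log(2H)$ levels of merging. The number of levels is only $\log_2k$. Both models of Section 2 contain families of the form (C1), which gives the next result.

**Theorem 2.** *Consider Model I or Model II. Let $N\ge8$, let $k$ be a power of two, and let $\log N\le B\le N$. For every $B$-bit merge rule run on the complete binary tree, there is a law in the model under which*
$$|\widehat\theta-\theta_0|\ge n^{-C}\exp\Big\{-C\sqrt{\log N\,\log B\,\log\tfrac{2\log N}{\log B}}\Big\}$$
*with probability at least $9/10$.*

**Theorem 3.** *The following statements hold uniformly over Model I or Model II.*

*(i) The online estimator (3.1) uses $O(\log N)$ bits. For every division into batches, its mean squared error is $O(N^{-1})$ in Model I and $O(N^{-2/3})$ in Model II.*

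*(ii) If $(\log N)^4\le B\le N$, there is a $B$-bit merge rule such that, on every merge tree,*
$$|\widehat\theta-\theta_0|\le n^{-c}\exp\{-c\sqrt{\log N\log B}\}$$
*with probability tending to one as $N\to\infty$.*

Theorems 2 and 3 give (1.1). If $\log B=o(\log N)$, the square root in Theorem 2 is $o(\log N)$. Applying this along subsequences gives the following criterion.

**Corollary 1.** *In either model, let $N\to\infty$ with $k$ a power of two and $(\log N)^4\le B\le N$. Merge rules on the complete binary tree can attain error $O_p(N^{-c})$ uniformly over the model, for some $c>0$, if and only if*
$$\liminf\frac{\log\max(B,N/k)}{\log N}>0.$$

**Remark 1. Scope of the lower bound.**

1) The bound is minimax, and the unfavorable law may depend on $N$. The models bound the second derivative of the risk but not its higher derivatives.

2) Ignorance of position is essential. Suppose that $n=1$ and every node knows its place in a fixed complete tree. About $N^{1/5}$ subtrees can each sum the loss differences at their own grid point, and the upper nodes can keep the smallest sum. This gives a polynomial rate with $O(\log N)$ bits.

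3) Merging $f=2^l$ summaries at a time can be imitated by pairwise merging with $fB$ bits. Hence a fan-in of $N^{o(1)}$ does not restore a polynomial rate.

**Remark 2. Origins of the tools.** Lemma 1 below uses Maurey's sampling argument (Pisier, 1981), which has a counterpart for messages in Babai and Kimmel (1997). Its separate treatment of the few inputs that a summary remembers resembles the presampling of Unruh (2007). Sorting the terms of an expansion by the inputs they omit goes back to Håstad and Goldmann (1991). Lemma 2 adapts the duplication argument of Viola and Wigderson (2009) for multiparty pointer jumping, in an entropy form that allows long and delayed messages. Nested perturbations are standard in optimization lower bounds (Nemirovski and Yudin, 1983). The main new step is the reduction of an arbitrary merge rule to such messages.

## 5. Conclusions and future works

The difficulty noted by Lin, Li and Lu (2020) is a real obstruction for merge rules. In two scalar models, online updating attains polynomial rates with logarithmic storage. Merging small summaries of small batches attains no polynomial rate, and (1.1) nearly determines the rate that it does attain.

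Two problems remain. One is to remove the factor $\{\log(2\log N/\log B)\}^{1/2}$ from (1.1), which comes from a harmonic sum in the proof of Theorem 1. The other is to find the rates when more derivatives of the risk are bounded.

## Supplementary Materials

### S.1. Two lemmas

Inequalities between signed measures on $\mathcal S$ hold entry by entry. Note that $b\ge32$ and that $H\le b/16$ under (C2). Call a randomized merge map *smoothed* if every output has probability at least $e^{-b}$ for every pair of inputs.

Consider $s\le b$ levels of a complete merge tree, with one smoothed map for each level. Let $m=2^s$, and let $K$ be the resulting Markov kernel from $\mathcal S^m$ to $\mathcal S$. For a probability vector $q$ and a signed measure $x$, put
$$q'=K(q^{\otimes m}),\qquad \Lambda x=\sum_{l=1}^mK\big(q^{\otimes(l-1)}\otimes x\otimes q^{\otimes(m-l)}\big).$$
Let $\mathcal B$ be the set of $x$ with $|x|\le q$ and total mass zero. Clearly $|\Lambda x|\le mq'$ on $\mathcal B$. The first lemma says that most of this amplification has a short description.

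**Lemma 1.** *For every integer $d\ge1$ there is a set $\mathcal N\subset\Lambda\mathcal B$, with $\log|\mathcal N|\le b^{8d}$, such that every $x\in\mathcal B$ satisfies*
$$|\Lambda x-\nu|\le4b\,m^{1/d}q'\quad\text{for some }\nu\in\mathcal N.$$

*Proof.* First consider a block of $\ell$ levels, with $M=2^\ell$ inputs $S_1,\dots,S_M$ drawn independently from $q$. For the moment, let $q'$ and $\Lambda$ refer to this block. Let $f_l(y,\cdot)$ be the density, with respect to $q$, of $S_l$ given that the output is $y$. If $x=\chi q$ with $|\chi|\le1$, of any total mass, then
$$\frac{\Lambda x(y)}{q'(y)}=\sum_lE_q\{f_l(y,S)\chi(S)\}.\tag{S.1}$$

The joint conditional density of the inputs with respect to $q^{\otimes M}$ is at most $1/q'(y)\le e^b$. Relative entropy with respect to a product law is superadditive, so
$$\sum_lE_q(f_l\log f_l-f_l+1)\le b.$$
The integrand is nonnegative, and it is at least $f_l$ when $f_l>8$. The parts with $f_l>8$ therefore contribute at most $b$ in absolute value to (S.1).

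The remaining part is $E\{\kappa(y,S)\xi\}$. Here $\kappa=\sum_lf_l1\{f_l\le8\}\le8M$, $S\sim q$, and $\xi=\pm1$ has conditional mean $\chi(S)$. Replace this expectation by an average over $128M^2b$ independent pairs $(S,\xi)$. By Hoeffding's inequality, the error exceeds one for some $y$ with probability at most $2^{B+1}e^{-b}<1$. So some list of pairs works for all $y$. These lists give a net of $\{\Lambda x:|x|\le q\}$ with error at most $2bq'$ and log-cardinality at most $128M^2b^2$.

Now cut the $s$ levels into $\lceil s/\ell\rceil$ blocks of at most $\ell=\lceil d\log_2(2b)\rceil$ levels. The full operator $\Lambda$ is the composition of the block operators. Approximate the output of the first block, apply the second block to the error, approximate again, and continue. The sum of the propagated net points approximates $\Lambda x$ within
$$(2b)^{\lceil s/\ell\rceil}q'\le2b\,m^{1/d}q'.$$
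The logarithm of the number of possible sums is at most $512\,s\,b^2(2b)^{2d}\le b^{8d}$. Finally, replace each sum that is used by an element of $\Lambda\mathcal B$ that it approximates. This at most doubles the error. $\square$

For $A\subset[H]$, write $T_A=(T_i)_{i\in A}$. A *message system* is a family of functions $\nu_{j,A}$ of $T$, indexed by $j\in[H]$ and nonempty $A\subset[H]$, with the three properties below. Here $\mathcal M_j$ is the list of all $\nu_{j',A'}$ with $j'+2|A'|\le j$.

- **(M1)** $\nu_{j,A}$ is a function of $(\mathcal M_j,T_A)$.
- **(M2)** If $j\in A$, then $\nu_{j,A}$ is constant.
- **(M3)** Suppose that $j\notin A$ and $A$ has elements larger than $j$, the least being $j+d$. Then $\nu_{j,A}$ belongs to a list of at most $\exp(b^{8d})$ distinct values, and this list is determined by $\mathcal M_j$.

A message covered by (M3) is called *coded*, and its position in the list is its *index*. There is no size restriction when $A\subset[j-1]$.

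**Lemma 2.** *Let $b\ge32$ be an integer, $H\le b/16$, $w\ge b^{14}$, and let $T$ be uniform. In any message system, a randomized function of $\mathcal M_H$ equals the terminal vertex with probability at most $1/100$.*

*Proof.* Only messages with $j+2|A|\le H$ matter. For such a coded message, define its recording time
$$\tau=\min\{i\in A\cup\{H\}:i\ge j+2|A|\}.$$
Let $r$ be the number of integers in $[j,\tau-1]$ that are not in $A$. Since $\tau\ge j+2|A|$ and $\tau\ge j+d$,
$$r\ge\max(|A|,d).\tag{S.2}$$

*Step 1: duplication.* Put $t=b^{12}$. At stage $i=1,\dots,H$, we have $t$ copies $T_l^1,\dots,T_l^t$ of each table with $l<i$. A *run* $a\in[t]^{i-1}$ has the input
$$T^a=(T_1^{a_1},\dots,T_{i-1}^{a_{i-1}},T_i,\dots,T_H).$$
Let $V_i$ consist of these copies together with the following records: for each coded message with $\tau\le i$, its indices on all runs of length $\tau-1$. To pass to stage $i+1$, draw $T_i^1,\dots,T_i^t$ independently from the conditional law of $T_i$ given $(V_i,T_{>i})$.

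Each triple $(V_i,T_i^l,T_{>i})$ has the same law as $(V_i,T_i,T_{>i})$. By induction on $i$, every $T^a$ is uniform. For the same reason, an index recorded for a run remains correct, almost surely, on all extensions of that run.

*Step 2: many runs share each message.* Write $\nu(a)$ and $\mathcal M_j(a)$ for values at $T^a$, and $a_{<u}$ for the first $u-1$ coordinates of $a$. We claim that, with $u=j+2|A|$,
$$\nu_{j,A}(a)=\nu_{j,A}(a_{<u})\quad\text{for all runs of length at least }u-1.\tag{S.3}$$
Use induction on $j$. The claim for earlier messages gives $\mathcal M_j(a)=\mathcal M_j(a_{<j})$. For messages that are not coded, (S.3) then follows from (M1) and (M2). For a coded message, $T_A^a$ does not change as the length of the run grows from $u-1$ to $\tau-1$, because $A$ does not meet $[u,\tau-1]$. From then on, neither its list nor its recorded index changes. This proves (S.3).

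In particular, at its recording time the index depends only on the coordinates of $a$ in $[j-1]\cup A$. Its record therefore has entropy at most $b^{8d}t^{\tau-1-r}$.

*Step 3: information.* Let $I_i=I(V_i;T_{\ge i})$ denote mutual information, so that $I_1=0$. Let $E_{i+1}$ be the entropy of the records added at stage $i+1$. Conditional independence of the copies gives
$$I_{i+1}\le I(V_i;T_{>i})+t\,I(T_i;T_{>i}\mid V_i)+E_{i+1}.$$
Since $T_i$ and $T_{>i}$ are independent, $I(T_i;T_{>i}\mid V_i)\le I(V_i;T_i\mid T_{>i})$. The chain rule yields $I_{i+1}\le tI_i+E_{i+1}$. By (S.2),
$$\frac{I_i}{t^{i-1}}\le\sum_{\text{coded }(j,A)}b^{8d}t^{-r}\le H\sum_{A\ne\emptyset}b^{-4|A|}\le\frac{2H^2}{b^4}.\tag{S.4}$$

*Step 4: the next pointer remains unpredictable.* A run $a\in[t]^{i-1}$ reaches a vertex $v(a)$ at depth $i-1$, determined by $V_i$. Call the run *isolated* if no other run of that length reaches $v(a)$. Let $\Delta_a$ be the total variation distance between the uniform law and the conditional law of $T_i(v(a))$ given $(V_i,T_{>i})$.

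Isolated runs use distinct entries of $T_i$. By superadditivity, the expected sum of their relative entropies is at most $I(T_i;V_i,T_{>i})\le I_i$. Pinsker's inequality, Jensen's inequality and (S.4) give
$$t^{-(i-1)}\sum_aE[\Delta_a1\{a\text{ is isolated}\}]\le H/b^2.$$

Let $\pi_i$ be the expected fraction of runs that are not isolated, so that $\pi_1=0$. An extension of an isolated run fails to be isolated only if its new pointer equals one of $t-1$ conditionally independent pointers. Hence
$$\pi_{i+1}\le\pi_i+t/w+H/b^2.$$

At stage $H$, all coded messages in $\mathcal M_H$ have been recorded. Induction on $j$ shows that $V_H$ determines $\mathcal M_H(a)$ for every run of length $H-1$. A correct answer on $T^a$ must specify $T_H(v(a))$. Averaging over runs, and recalling that each $T^a$ is uniform, bounds the success probability by
$$\pi_H+1/w+H/b^2\le H(t/w+H/b^2)<1/100.\qquad\square$$

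### S.2. Proofs of the theorems

*Proof of Theorem 1.* We construct a message system in which $\mathcal M_H$ nearly determines the law of the final summary.

*Step 1: preparation.* Condition on the shared seed. Put
$$s=\lceil D/H\rceil+2,\qquad m=2^s\ge8,\qquad\eta=m^{-3}.$$
Extend the merge tree to $Hs\le4D$ levels, letting the added merges return their left input. This does not change the law of the final summary. At every merge, replace the output by a uniform state with probability $2^{-4D}/100$. All merges are now smoothed, and the success probability changes by at most $1/100$.

Let $K_j$ be the kernel of levels $(j-1)s+1,\dots,js$. Given $T$, the summaries at any one level are i.i.d. Their laws $q_j$ at the levels $js$ therefore satisfy $q_j=K_j(q_{j-1}^{\otimes m})$.

*Step 2: weights.* For $i\in[H]$, let $\alpha_{0,i}=2m^2n\varepsilon$ and
$$\alpha_{j,i}=b^2\alpha_{j-1,i}\times\begin{cases}m^{1/(i-j)},&i>j,\\ m,&i=j,\\ 1,&i<j.\end{cases}$$
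Since $m\le8\cdot2^{D/H}$, condition (C2) gives
$$H\alpha_{j,i}\le2Hn\varepsilon\,b^{2H}m^{4+\log H}\le\eta^2.\tag{S.5}$$
Put $\sigma_j(\emptyset)=1$, and $\sigma_j(A)=m^{-2}\prod_{i\in A}\alpha_{j,i}$ for $A\ne\emptyset$.

For $A\neq\emptyset$, let $W_j(A)$ be the sum of $\prod_l\sigma_{j-1}(A_l)$ over all $(A_1,\dots,A_m)$ with union $A$ and at least two nonempty members. Then
$$W_j(A)\le\sum_{r=2}^m\frac{m^{-r}}{r!}\prod_{i\in A}\{(1+\alpha_{j-1,i})^r-1\}\le\sigma_{j-1}(A)\sum_{r\ge2}\frac{(2r)^{|A|}}{r!}\le\frac{\sigma_j(A)}b.\tag{S.6}$$
The last step uses $2eH\le b$ and $\sum_rr^p/r!\le ep^p$, which follows from Dobinski's formula.

*Step 3: an expansion with delayed corrections.* Expand the batch law $P_T^{\otimes n}$ using (C1). Group the terms by the set $A$ of indices $i$ for which $u_i$ occurs, and apply the batch map. This gives $q_0=\sum_Ax_{0,A}$, where $x_{0,A}$ depends only on $T_A$ and $\rho_0=x_{0,\emptyset}$ is a probability vector. For $A\ne\emptyset$, the measure $x_{0,A}$ has mass zero and
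$$|x_{0,A}|\le\{(1+\varepsilon)^n-1\}^{|A|}\rho_0\le\sigma_0(A)\rho_0.$$

We shall choose signed measures $\nu_{j,A}$ of mass zero. For each $\tau\in\{0,1,\dots,\infty\}$, start from $x^\tau_{0,A}=x_{0,A}$ and define
$$y^\tau_{j,A}=\sum_{A_1\cup\dots\cup A_m=A}K_j\big(x^\tau_{j-1,A_1}\otimes\dots\otimes x^\tau_{j-1,A_m}\big),$$
$$x^\tau_{j,A}=y^\tau_{j,A}-\nu_{j,A}\quad(A\ne\emptyset),\qquad x^\tau_{j,\emptyset}=y^\tau_{j,\emptyset}+\sum_{A\neq\emptyset:\ j+2|A|\le\tau}\nu_{j,A}.$$
Thus $\nu_{j,A}$ is always removed from component $A$, but it is added to the empty component only if $\tau\ge j+2|A|$. The empty component has mass one and the others have mass zero. For $\tau=\infty$ nothing is lost, so
$$q_j=\sum_Ax^\infty_{j,A}.\tag{S.7}$$

Put $\rho_j=x^j_{j,\emptyset}$. We choose the $\nu_{j,A}$ by induction on $j$ so that $\rho_j$ is a probability vector and, for all $A$ and all $\tau\ge j$,
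$$|x^j_{j,A}|\le\sigma_j(A)\rho_j,\qquad|x^\tau_{j,A}-x^\infty_{j,A}|\le\eta^{\tau-j+1}\sigma_j(A)\rho_j.\tag{S.8}$$
This holds for $j=0$.

*Step 4: the induction.* Assume (S.8) at $j-1$. Put $q=x^j_{j-1,\emptyset}$. Then $q\ge(1-2\eta)\rho_{j-1}$, so $q$ and $\rho_j=K_j(q^{\otimes m})$ are probability vectors. For $\tau\ge j$, including $\tau=\infty$,
$$|x^\tau_{j-1,A}|\le(1+5\eta)\sigma_{j-1}(A)q,\qquad|x^\tau_{j-1,A}-x^\infty_{j-1,A}|\le(1+5\eta)\eta^{\tau-j+2}\sigma_{j-1}(A)q.\tag{S.9}$$
Also, $(1+5\eta)^m\le2$.

Let $\Lambda$ be the operator of Lemma 1 for $K_j$ and $q$. For $A\ne\emptyset$, the terms of $y^j_{j,A}$ with exactly one nonempty $A_l$ sum to $\Lambda x^j_{j-1,A}$. By (S.6) and (S.9), the remaining terms are bounded in total by $2\sigma_j(A)\rho_j/b$. We choose $\nu_{j,A}$ according to three cases.

- If $j\in A$, take $\nu_{j,A}=0$. Here $|\Lambda x^j_{j-1,A}|\le2m\sigma_{j-1}(A)\rho_j\le2\sigma_j(A)\rho_j/b^2$.
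- If $A\subset[j-1]$, take $\nu_{j,A}=\Lambda x^j_{j-1,A}$.
- Otherwise, let $d$ be as in (M3). Fix an ordered net $\mathcal N$ from Lemma 1, depending only on $(j,q,d)$. Take the first element $\nu_{j,A}$ of $2\sigma_{j-1}(A)\mathcal N$ that satisfies
$$|\Lambda x^j_{j-1,A}-\nu_{j,A}|\le8b\,m^{1/d}\sigma_{j-1}(A)\rho_j.$$
Since $j+d\in A$, the right side is at most $8\sigma_j(A)\rho_j/b$.

As $b\ge32$, the first inequality in (S.8) follows. In all three cases, $\nu_{j,A}$ has mass zero and $|\nu_{j,A}|\le2m\sigma_{j-1}(A)\rho_j$.

For the second inequality, change the $m$ tensor factors one at a time. By (S.6) and (S.9), for every $A$,
$$|y^\tau_{j,A}-y^\infty_{j,A}|\le4m^2\eta^{\tau-j+2}\sigma_j(A)\rho_j\le\tfrac12\eta^{\tau-j+1}\sigma_j(A)\rho_j.$$
This suffices when $A\ne\emptyset$. For the empty component we must also bound the corrections that have not been added. By (S.5),
$$\sum_{A:\ 2|A|\ge\tau-j+1}|\nu_{j,A}|\le\frac2m\sum_{r\ge(\tau-j+1)/2}\eta^{2r}\rho_j\le\tfrac12\eta^{\tau-j+1}\rho_j.$$
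The induction is complete.

*Step 5: the corrections form a message system.* The measure $x^j_{j-1,A}$ is computed from $\mathcal M_j$, the initial components $x_{0,A'}$ with $A'\subset A$, and the corrections $\nu_{j',A'}$ with $j'<j$ and $A'\subset A$. By induction on $j$, all of these are functions of $(\mathcal M_j,T_A)$. The vector $q$, and hence $\Lambda$ and $\mathcal N$, depends on $\mathcal M_j$ alone. This proves (M1)–(M3). Likewise, $\rho_H$ is a function of $\mathcal M_H$.

By (S.5), (S.7) and (S.8),
$$\|q_H-\rho_H\|_1\le\eta+2\sum_{A\ne\emptyset}\sigma_H(A)\le2\eta.$$
Drawing a state from $\rho_H$ and applying the output map is a randomized function of $\mathcal M_H$. By Lemma 2, the original rule succeeds with probability at most $1/100+\eta+1/100<1/10$. $\square$

*Proof of Theorem 2.* Fix $H\le D$, put $w=b^{14}$, and let $\varepsilon$ give equality in the last condition of (C2). We embed the pointer tree in the model.

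*Step 1: nested perturbations of the risk.* Let $\phi$ be a smooth function supported on $[-1,1]$, with $\phi(x)=x$ on $[-1/2,1/2]$. Fix $\beta\in(0,1/2]$ such that $\beta\lambda_2\|\phi''\|_\infty\le\lambda_1$. For some $\delta_0\le\omega$, put $\delta_i=\delta_0\{\beta/(3w)\}^i$.

Place the root at zero. If a vertex $v$ of depth $i$ is at $z_v$, place its children at $z_v+2l\delta_{i+1}$, $l=1,\dots,w$. Give $v$ the open interval of radius $\delta_i$ about $z_v$. Intervals of the same depth are disjoint, and those of the descendants of $v$ lie within $\beta\delta_i$ of $z_v$.

For $i<H$, let $v^+$ be the child of $v$ selected by $T_{i+1}$. Define
$$c_v=\bar R'(z_{v^+})-\bar R'(z_v),\qquad r_v(\theta)=-c_v\delta_i\,\phi\Big(\frac{\theta-z_v}{\delta_i}\Big),\qquad R_T=\bar R+\sum_vr_v.$$
Since $|c_v|\le\lambda_2\beta\delta_i$, we have $|r_v''|\le\lambda_1$. Moreover, $r_v''$ vanishes unless $\delta_i/2<|\theta-z_v|<\delta_i$, and these sets are disjoint for distinct $v$. By (2.2), $\lambda_1\le R_T''\le\lambda_2$ on $\Theta$.

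At the location of the terminal vertex, $r_v'=-c_v$ for each ancestor $v$, and $r_v'=0$ for all other $v$. The sum telescopes, so $R_T'$ vanishes there. Thus $\theta_0$ is that location. Vertices of depth $H$ are at least $2\delta_H$ apart, so an estimate with error below $\delta_H$ identifies the terminal vertex.

*Step 2: realization in Model II.* Take $\mu=\bar\mu+2\sum_vr_v'$. This gives a law in the model with risk $R_T$. It has the form (C1), with
$$u_{i+1}(x,y)=\frac{2y\sum_{\operatorname{depth}(v)=i}r_v'(x)}{1+y\bar\mu(x)},\qquad|u_{i+1}|\le C\delta_0.$$

*Step 3: realization in Model I.* Put $G(x)=\gamma\operatorname{sgn}(x)|x|^{\gamma-1}$. The Fourier transforms of $G$ and $|x|^{-\gamma}$ are nonzero multiples of $\operatorname{sgn}(\xi)|\xi|^{-\gamma}$ and $|\xi|^{\gamma-1}$. Hence a suitable constant multiple $\psi$ of $|\cdot|^{-\gamma}*\phi''$ satisfies
$$G*\psi=\phi',\qquad\int\psi=0,\qquad|\psi(z)|\le C/(1+z^2).$$
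The decay follows by integrating by parts twice when $|z|\ge2$. The integral vanishes because $\widehat\psi(\xi)$ is a multiple of $|\xi|^{\gamma+1}\widehat\phi(\xi)$. The first identity follows by multiplying the transforms, which is justified by damping $G$ with $e^{-t|x|}$ and letting $t\downarrow0$.

Define
$$u_{i+1}(z)=-\frac1{\bar f(z)}\sum_{\operatorname{depth}(v)=i}c_v\delta_i^{-\gamma}\psi\Big(\frac{z-z_v}{\delta_i}\Big).$$
By scaling, the term for $v$ adds $r_v'$ to the derivative of the risk, and it has mean zero under $\bar P$. The locations of depth $i$ are $2\delta_i$-separated, lie in $[-1,1]$, and number at most $1/\delta_i$. Therefore
$$\sum_{\operatorname{depth}(v)=i}\Big|\psi\Big(\frac{z-z_v}{\delta_i}\Big)\Big|\le\frac C{1+z^2},$$
by the separation when $|z|\le2$ and by the count when $|z|>2$. It follows that $|u_{i+1}|\le C\delta_0^{1-\gamma}$. When this bound is at most $\varepsilon$, the resulting density lies between $0$ and $2\bar f\le1$, because $H\varepsilon\le1$. The law then belongs to Model I.

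*Step 4: choice of parameters.* In either model we can choose $\delta_0\ge c\varepsilon^C$ so that (C1) holds. By Theorem 1, for some $T$ the error is at least $\delta_H$ with probability at least $9/10$. Since $\log b\le C\log B$,
$$\log\frac1{\delta_H}\le C\Big\{\log n+H\log B+\frac{\log(2H)}H\log N\Big\}.$$
Put $\zeta=\log N/\log B\ge1$ and $H=\lceil\{\zeta\log(2\zeta)\}^{1/2}\rceil$. Then $H\le\lceil\zeta\rceil\le D$, and the stated bound follows. $\square$

*Proof of Theorem 3.* (i) Let $\Delta$ bound $|EU(\theta;Z)-R'(\theta)|$ and let $V$ bound $EU^2(\theta;Z)$, uniformly on $\Theta$. In Model I, we can take $\Delta=0$ and $V=1+2/(2\gamma-1)$, because the density is at most one. In Model II, we can take $\Delta=h$ and $V=1/(4h)$.

Put $e_i=E(\widehat\theta_i-\theta_0)^2$. Expanding the square in (3.1) and using (2.1) gives
$$e_i\le\frac{i-1}{i+1}e_{i-1}+\frac{2\Delta^2}{\lambda_1^2(i+1)}+\frac{4V}{\lambda_1^2(i+1)^2}+CN^{-3}.$$
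Multiply by $i(i+1)$ and sum over $i$. This yields $e_N\le C(\Delta^2+V/N+N^{-2})$, which gives both rates. Only the rounded estimate and a counter are stored.

(ii) Use the estimator of Section 3.3 with $g=\lfloor\min(B^{1/3},N^{c_0})\rfloor$, where $c_0>0$ is a small constant. For large $N$, we have $g\ge\log N$ and $\log g\ge c\log B$. A summary has $O(\log N)$ blocks of $O(g\log N)$ bits each, and hence at most $B$ bits.

The stages use $l_Q\le CQ^2\log g$ levels. If $c_0$ is small enough, we can therefore take $Q\ge c(\log N/\log g)^{1/2}$ with $2^{l_Q}\le N/2$. In particular, $h_i^{-4}\le N$ for $i\le Q$.

A table at level $l_i$ sums the loss differences of a fixed set of at least $h_i^{-4}(\log N)^2$ independent observations. These differences are bounded by one. Apply Hoeffding's inequality to their average at every point of the full grid $\Theta\cap h_i\mathbb Z$, and take a union bound over nodes and grid points. With probability tending to one, all these averages are within $2h_i^2$ of $R$, including the rounding error.

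On this event, suppose that all centers at level $l_{i-1}$ are within $C_0h_{i-1}$ of $\theta_0$, as is true for $i=1$. Every table of stage $i$ then contains the grid point nearest to $\theta_0$. By (2.1), a new center $\theta$ satisfies
$$\tfrac12\lambda_1(\theta-\theta_0)^2\le\tfrac12\lambda_2h_i^2+4h_i^2,$$
so $|\theta-\theta_0|\le C_0h_i$. By induction, the final error is at most
$$C_0\omega g^{-Q}\le\exp\{-c\sqrt{\log N\log B}\}.$$

After reducing $c$, this proves (ii) when $\log n\le\sqrt{\log N\log B}$. Otherwise, run (3.1) within each batch, with $n$ in place of $N$, and let every merge return its left input. By part (i), the error is at most $n^{-1/4}$ with probability tending to one, which again gives (ii). $\square$
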